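# Characterizing Certifiable Sets: Minimal Control Barrier Functions and Cellularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal control barrier functions can certify sets with corners, cusps or empty interior. We ask which sets have one, for continuous control affine systems with compact convex input constraints. For compact sets, existence is a local property, equivalent to approximate invariance under continuous feedback. For Lipschitz planar systems, under a condition at boundary equilibria, a compact set has one exactly when it is viable and its complement is backward viable. In higher dimensions the answer involves differential topology. Near an apex where the system cannot stop, a cone of strictly admissible directions has one exactly when its cross-section is a nested intersection of smooth discs. Consequently, in every dimension $n\ge7$, existence is undecidable for viable nonconvex polyhedral cones and a fixed integrator with drift.

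## I. Introduction

A control barrier function turns a state constraint into a pointwise constraint on the input. Konda, Ames and Coogan [1] showed that its gradient may vanish on the boundary of the safe set, provided that the barrier inequality holds on an open domain with a *minimal* comparison function. Every closed set is a superlevel set of a smooth function, so every closed set becomes a candidate for a minimal control barrier function (MCBF). We therefore ask: *which singularities can a set have and still admit an MCBF?*

Viability [2] is necessary, and it is governed by tangent cones. An MCBF requires neither stability nor a regular boundary, so one might expect a tangency condition to govern its existence too. Our main result is that, at a conical point with enough control authority, existence is instead decided by how the cross-section is embedded in Euclidean space.

Converse theorems are known for compact sets with regular boundary [3], and for systems without inputs [4], [5]. Mestres and Cortés [6] treat unbounded sets, starting from a locally Lipschitz safe feedback and imposing the inequality on the safe set only. Kvalheim and Koditschek [7] and de Sa and Ames [8] derive necessary conditions for safety from the Euler characteristic. These results do not determine which singular sets have an MCBF.

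The closest ideas come from stability theory. Theorem 1 below is an invariance counterpart of the converse Lyapunov theorems of Artstein [9] and Clarke, Ledyaev and Stern [10]. Garay [11] characterized global attractors by cellularity. In Theorem 3 that property is forced locally, with no attraction assumed. Undecidability is known for the existence of polyhedral invariants of programs [12], through simulation of counter machines. In Theorem 4 the set is given and the dynamics are a fixed integrator.

### A. Overview of Contributions

**Section II** treats arbitrary compact sets.

- Theorem 1 shows that local MCBFs can always be combined into a global $C^\infty$ one. They exist exactly when continuous feedback can keep the state arbitrarily close to the set for arbitrarily long.

**Section III** treats compact sets and Lipschitz systems in the plane.

- Theorem 2 gives an exact criterion in terms of individual trajectories, under a condition at boundary equilibria.
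- Proposition 1 shows that no countable family of minimal functions certifies all sets that have an MCBF.

**Section IV** treats conical points in every dimension.

- Theorem 3 shows that, for a cone of strictly admissible directions whose apex is not an equilibrium, a local MCBF exists exactly when the cross-section is smoothly cellular.

**Section V** deduces undecidability for $n\ge7$, and **Section VI** concludes.

## II. Sets with a Minimal Control Barrier Function

Consider
$$\dot x=f(x)+g(x)u,\qquad u\in U(x),\tag{1}$$
on an open set $\mathcal D\subseteq\mathbb R^n$. Throughout, $f$ and $g$ are continuous, and $U$ is Hausdorff continuous with nonempty compact convex values. Put $F(x)=f(x)+g(x)U(x)$.

A *trajectory* is an absolutely continuous solution of $\dot x\in F(x)$. A *feedback* is a continuous selection of $U$ on $\mathcal D$. A continuous selection on a compact set extends to a feedback, by Tietze's theorem followed by projection onto $U(x)$. The set $\mathcal S$ is always nonempty and closed in $\mathcal D$, and $d_{\mathcal S}$ is the distance to it.

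For continuous $\mu:\mathbb R\to\mathbb R$, let $\gamma(s)=\max\{\mu(-s),0\}$. The four cases of [1, Thm. 2] together say that $\mu$ is a *minimal function* if and only if
$$\int_0^b\frac{ds}{\gamma(s)}=\infty\quad\text{for every }b>0,\tag{2}$$
where $1/0=\infty$.

**Definition 1** ([1, Def. 3]). Let $\mathcal W\subseteq\mathcal D$ be open. A function $h\in C^1(\mathcal W)$ is an *MCBF for $\mathcal S$ on $\mathcal W$* if $\mathcal S\cap\mathcal W=\{h\ge0\}$ and, for some minimal $\mu$,
$$\max_{v\in F(x)}\nabla h(x)\cdot v\ge-\mu(h(x))\qquad\forall x\in\mathcal W .$$

**Definition 2.** A *safe inclusion* on $\mathcal W$ is a map $G$ with closed graph in $\mathcal W\times\mathbb R^n$ and nonempty convex values $G(x)\subseteq F(x)$, such that no solution of $\dot x\in G(x)$ goes from $\mathcal S$ to $\mathcal W\setminus\mathcal S$.

Solutions of such inclusions exist in both time directions. They continue for all time or until they leave every compact subset of $\mathcal W$ [13, §7].

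**Lemma 1.**

(a) *If $h$ is an MCBF on $\mathcal W$, then $G(x)=\{v\in F(x):\nabla h(x)\cdot v\ge-\mu(h(x))\}$ is a safe inclusion.*

(b) *Let $G$ be a safe inclusion on $\mathcal W$, and let $Q\subset\mathcal W$ be compact. There are feedbacks whose closed-loop fields $X_j$ have the following property. Any sequence of solutions of $X_j$ in $Q$, with $j\to\infty$ and bounded durations, has a subsequence converging uniformly to a solution of $G$. This persists if $X_j$ is changed by at most $1/j$.*

*Proof.* (a) The graph is closed and the values are nonempty and convex. Along a solution, $V=-h$ satisfies $\dot V\le\gamma(V)$. Differentiate $\int_0^{V}ds/(\gamma(s)+\eta)$ and let $\eta\downarrow0$. This shows that if $V$ rises from $a$ to $b$ in time $t$, then
$$\int_a^b\frac{ds}{\gamma(s)}\le t.\tag{3}$$
By (2), $V$ cannot rise from $0$ to a positive value.

(b) We use Cellina's approximate selections [14]. Cover $Q$ by finitely many balls $B(z_i,1/j)$ with $z_i\in Q$, and take a subordinate partition of unity $(\chi_i)$. Choose $u_i\in U(z_i)$ with $f(z_i)+g(z_i)u_i\in G(z_i)$. On $Q$ use the feedback $\sum_i\chi_i(x)\operatorname{proj}_{U(x)}u_i$.

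By uniform continuity, the distance from $X_j(x)$ to $\operatorname{conv}G(Q\cap B(x,1/j))$ tends to zero uniformly on $Q$. The solutions are equi-Lipschitz, so a subsequence converges. Uniform limits of such approximate solutions solve the inclusion [13, §7, Lemma 1]. ∎

The same compactness holds for sequences of solutions of $G$ itself.

**Theorem 1.** *For compact $\mathcal S\subset\mathcal D$, the following are equivalent.*

1. *Each point of $\mathcal S$ has a neighborhood on which $\mathcal S$ has an MCBF.*
2. *Each point of $\mathcal S$ has a neighborhood carrying a safe inclusion.*
3. *For all $\varepsilon,T>0$, there is a feedback under which every solution starting in $\mathcal S$ satisfies $d_{\mathcal S}(x(t))<\varepsilon$ on $[0,T]$.*
4. *$\mathcal S$ has a $C^\infty$ MCBF on $\mathcal D$.*

*Proof.* The implication 4)⇒1) is trivial, and 1)⇒2) is Lemma 1(a).

*2)⇒3).* Averaging safe inclusions need not preserve safety, so we use them one at a time, in disjoint shells around $\mathcal S$.

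Cover $\mathcal S$ by balls $B(p_i,r_i)$, $1\le i\le I$, such that each $Q_i=\overline B(p_i,3r_i)$ lies in the domain of a safe inclusion. Let $r=\min r_i$, let $M>0$ bound $F$ on $\bigcup Q_i$, and put $T_0=r/M$. A trajectory of duration at most $T_0$ that starts in $\{d_{\mathcal S}\le r\}$ stays in a single $Q_i$.

For each $i$ and $b>0$, there are $a\in(0,b)$ and a feedback for which no solution in $Q_i$ goes from $\{d_{\mathcal S}\le a\}$ to $\{d_{\mathcal S}\ge b\}$ within time $T_0$. Otherwise Lemma 1(b), with $a=1/j$, would give a solution of the safe inclusion leaving $\mathcal S$. Call $\{a\le d_{\mathcal S}\le b\}$, equipped with this feedback, a *shell of type $i$*.

Choose an integer $J$ with $JT_0\ge T$. Working inward, place $IJ$ disjoint shells in $\{0<d_{\mathcal S}<\min(\varepsilon,r)\}$. Arrange them in $J$ consecutive blocks, each containing every type. Extend their feedbacks to one feedback on $\mathcal D$.

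A solution crossing a block outward within time $T_0$ would stay in some $Q_i$ and cross the shell of type $i$, which is impossible. Crossing all the blocks therefore takes longer than $T$.

*3)⇒4).* We first claim that for each small $\varepsilon>0$ there is a smooth $\phi:\mathbb R^n\to[0,1]$ with
$$\phi=0\text{ near }\mathcal S,\qquad \phi=1\text{ on }\{d_{\mathcal S}\ge\varepsilon\},\qquad \min_{v\in F(x)}\nabla\phi(x)\cdot v\le1\text{ on }\mathcal D.\tag{4}$$

Apply 3) with $T=6$. Let $X$ be a compactly supported continuous field on $\mathbb R^n$ that equals the closed-loop field on $\{d_{\mathcal S}\le\varepsilon\}$. Following an idea of Okamura [15], put
$$\tau(x)=\inf\Big\{t+L\int_0^t|\dot\xi-X(\xi)|\Big\},$$
where the infimum is over $t\ge0$ and absolutely continuous arcs with $\xi(0)\in\mathcal S$ and $\xi(t)=x$. Then $\tau=0$ on $\mathcal S$. Appending straight segments shows that $\tau$ is $L$-Lipschitz and that $\tau(x+sX(x))\le\tau(x)+s+o(s)$ as $s\downarrow0$. Hence $\nabla\tau\cdot X\le1$ almost everywhere.

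For large $L$ we have $\tau\ge6$ on $\{d_{\mathcal S}\ge\varepsilon\}$. Otherwise there are arcs from $\mathcal S$ to this set, of duration at most $6$, with $\int|\dot\xi-X(\xi)|\to0$. They are uniformly close to equi-Lipschitz arcs, and a subsequential limit contradicts 3).

Since $X$ is uniformly continuous, mollification gives a smooth $\tilde\tau$ with $|\tilde\tau-\tau|<1$ and $\nabla\tilde\tau\cdot X\le2$. Take a smooth $\sigma$ with $\sigma=0$ on $(-\infty,1]$, $\sigma=1$ on $[5,\infty)$ and $0\le\sigma'\le\frac12$. Then $\phi=\sigma\circ\tilde\tau$ satisfies (4).

Now choose $\varepsilon_j\downarrow0$ and corresponding functions $\phi_j$ so that $\phi_j=0$ on $\{d_{\mathcal S}\le\varepsilon_{j+1}\}$. Choose $c_j\downarrow0$ so quickly that $V=\sum c_j\phi_j$ converges with all derivatives. The zero set of $V$ is $\mathcal S$.

Write $s_j=\sum_{i\ge j}c_i$. On $\{\varepsilon_{j+1}\le d_{\mathcal S}\le\varepsilon_j\}$,
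$$V=s_{j+1}+c_j\phi_j\in[s_{j+1},s_j],\qquad \min_{v\in F(x)}\nabla V\cdot v\le c_j .$$
Outside these sets $\nabla V=0$.

Let $\gamma$ be continuous, nondecreasing, zero on $(-\infty,0]$, and equal to $c_j$ on the lower half of $[s_{j+1},s_j]$. Each lower half contributes $\frac12$ to $\int ds/\gamma$, so (2) holds. Thus $h=-V$ is an MCBF with $\mu(w)=\gamma(-w)$. ∎

*Remark 1.* One can also make $h$ positive on the interior of $\mathcal S$. Add the square of a smooth function that is nonzero exactly there, and set $\mu(w)=C\sqrt w$ for $w>0$, with $C$ large.

## III. Planar Systems

The set $\mathcal S$ is *viable* if from each of its points some trajectory remains in $\mathcal S$ for all $t\ge0$. Its complement is *backward viable* if from each point of $\mathcal D\setminus\mathcal S$ some backward trajectory avoids $\mathcal S$, and either exists for all $t\le0$ or leaves every compact subset of $\mathcal D$.

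By Lemma 1(a), both properties are necessary for a compact set to have an MCBF on $\mathcal D$, in any dimension.

**Theorem 2.** *Let $n=2$, let $F$ be locally Lipschitz, and let $\mathcal S$ be compact. Assume that every $p\in\partial\mathcal S$ with $0\in\partial F(p)$ has a neighborhood whose points have unique nearest points in $\mathcal S$. Then $\mathcal S$ has an MCBF on $\mathcal D$ if and only if it is viable and its complement is backward viable.*

The nearest point assumption concerns only boundary points where the system can stop. It holds if $\mathcal S$ is convex or a $C^2$ domain near those points. Elsewhere $\mathcal S$ is arbitrary.

*Proof.* Assume both viability properties. We verify condition 2) of Theorem 1 at each $p\in\mathcal S$.

If $p$ is interior to $\mathcal S$, take $G=F$ near $p$. If $0$ is interior to $F(p)$, take $G=\{0\}$.

Suppose that nearest points $\pi(x)$ are unique near $p$. There $d_{\mathcal S}^2$ is $C^1$, with gradient $2(x-\pi(x))$. Viability gives $v\in F(\pi(x))$ with $v\cdot(x-\pi(x))\le0$. If $L$ is a local Lipschitz constant of $F$, it follows that $\min_{v\in F(x)}\nabla d_{\mathcal S}^2\cdot v\le2Ld_{\mathcal S}^2$. So $-d_{\mathcal S}^2$ is an MCBF near $p$, and Lemma 1(a) applies.

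It remains to treat $0\notin F(p)$. Choose orthonormal coordinates $(s,y)$ and an open square $\mathcal W$ around $p$ on which every velocity satisfies $v_1\ge c>0$. Trajectories in $\mathcal W$ are graphs over $s$. The extreme slopes
$$a(x)=\min_{v\in F(x)}v_2/v_1,\qquad b(x)=\max_{v\in F(x)}v_2/v_1$$
are Lipschitz.

For $x\in\mathcal W\setminus\mathcal S$, let $d_-(x),d_+(x)\in(0,\infty]$ be the vertical distances to $\mathcal S$ below and above $x$. Let $O_-$ and $O_+$ be the interiors of $\{d_-<d_+\}$ and $\{d_+<d_-\}$. We use a form of extremal aiming [16]:
$$G(x)=\begin{cases}\{v\in F(x):v_2=a(x)v_1\},&x\in O_-,\\ \{v\in F(x):v_2=b(x)v_1\},&x\in O_+,\\ F(x),&\text{otherwise.}\end{cases}$$
This map has closed graph and nonempty convex values.

Suppose it is not safe. Then some solution is a graph $y(s)$, $s_0\le s\le s_1$, that meets $\mathcal S$ exactly at $s_0$. Shorten it so that all trajectories through its endpoints stay in $\mathcal W$ over $[s_0,s_1]$.

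Let $\sigma$ be a trajectory in $\mathcal S$ with $\sigma(s_0)=y(s_0)$. By symmetry we may assume $\sigma<y$ on $(s_0,s_1]$. Let $\beta$ be a trajectory over $[s_0,s_1]$ that avoids $\mathcal S$ and has $\beta(s_1)=y(s_1)$. It cannot meet $\sigma$, so $\beta(s_0)>y(s_0)$.

For $s>s_0$, the closed vertical segment between $y(s)$ and $\beta(s)$ misses $\mathcal S$. Indeed, a trajectory in $\mathcal S$ starting on it would have to meet $y$ or $\beta$ by $s_1$. For $s>s_0$ close to $s_0$ we also have
$$y(s)-\sigma(s)<\ell:=\beta(s)-y(s).$$
Since $\mathcal S$ is closed and $\sigma$ is continuous, $d_-<\ell<d_+$ holds on a neighborhood of $(s,y(s))$. This point therefore lies in $O_-$.

Consequently $y'=a(s,y)$ almost everywhere near $s_0$, while $\sigma'\ge a(s,\sigma)$. Gronwall's inequality gives $y\le\sigma$ there, a contradiction. ∎

### A. Comparing to Lipschitz and Class $\mathcal K$ Functions

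In [1, Example 3], a non-Lipschitz minimal function is needed for one choice of $h$, but another choice removes the need. With control, the need can belong to the set itself.

**Proposition 1.** *On $\mathbb C\setminus\{0\}$ consider $\dot x=(i+u)x$, $u\in[-1,1]$. For any minimal functions $\mu_1,\mu_2,\dots$, there is a compact $\mathcal S$ with the following properties. It has an MCBF, but no MCBF on a neighborhood of $\mathcal S$ has a comparison function satisfying $\mu\le\mu_j$ on $[-\varepsilon,0]$ for some $j$ and some $\varepsilon>0$.*

*Proof.* Write $x=e^{r+i\varphi}$, so that $\dot\varphi=1$ and $\dot r=u$. Let $\gamma_j$ correspond to $\mu_j$. By (2), there is a $\frac12$-Lipschitz function $\omega$ with $0<\omega(\varphi)\le\frac12\min(e^\varphi,1-e^\varphi)$ for $\varphi<0$, so small at the negative integers that
$$\int_{m\omega(-m)}^{1/m}\frac{ds}{\gamma_j(s)}>m\qquad(1\le j\le m).\tag{5}$$
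Let $\mathcal S$ be the annulus $\{0\le r\le1\}$ minus the spiral channel
$$H=\{e^{r+i\varphi}:\ \varphi<0,\ \ 0<r-\tfrac12e^\varphi<\omega(\varphi)\}.$$
Different turns of $H$ are separated, and its edges are trajectories in $\mathcal S$.

To stay in $\mathcal S$, hold $r$ constant until an edge is met, follow the edge to its tip at $r=\frac12$, and hold $r$ constant again. To avoid $\mathcal S$ backward in time, hold $(r-\frac12e^\varphi)/\omega(\varphi)$ constant in $H$, and hold $r$ constant elsewhere. The system has no equilibria, so Theorem 2 provides an MCBF.

Suppose $h=-V$ is an MCBF near $\mathcal S$ with $\mu\le\mu_j$ on $[-\varepsilon,0]$. For some $\varphi_0<0$ and some $L$, the part of $H$ with $\varphi\le\varphi_0$ lies compactly in the domain of $h$ and satisfies $0<V\le L\omega(\varphi)\le\varepsilon$.

Take $x_0\in H$ with angle $\varphi_0$. A backward solution from $x_0$ of the inclusion in Lemma 1(a) stays in $H$ forever. For large $m$, (3) gives
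$$\int_{L\omega(-m)}^{V(x_0)}\frac{ds}{\gamma_j(s)}\le m+\varphi_0,$$
which contradicts (5). ∎

Taking $\mu_j(w)=j|w|$ gives a set that has an MCBF, but none with a locally Lipschitz or extended class $\mathcal K$ comparison function.

## IV. Conical Points

Let $n\ge2$ and write $x=(\theta,y)\in\mathbb R\times\mathbb R^{n-1}$. Assume that $0\in\mathcal D$ and
$$v_\theta>0\quad\text{for all }v\in F(0).\tag{6}$$
Such coordinates exist at any point where the system cannot stop. Near the origin, the set of admissible slopes $P(x)=\{v_y/v_\theta:v\in F(x)\}$ is compact, convex and continuous in $x$.

For nonempty compact $K\subset\mathbb R^{n-1}$, define the cone
$$C_K=\{(\theta,\theta z):\theta\ge0,\ z\in K\}.$$

**Definition 3.** The set $K$ is *smoothly cellular* if every neighborhood of $K$ contains a smoothly embedded closed $(n-1)$-disc with $K$ in its interior.

This is the smooth version of Brown's cellularity [17].

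**Theorem 3.** *Assume (6). Let $K$ be a nonempty compact subset of the interior of $P(0)$, and let $\mathcal S$ coincide with $C_K$ near the origin. The following are equivalent.*

1. *$\mathcal S$ has an MCBF near the origin.*
2. *$K$ is smoothly cellular.*
3. *$\mathcal S$ has a $C^\infty$ MCBF near the origin with $\mu(w)=w$.*

*Proof.* The implication 3)⇒1) is trivial.

*1)⇒2).* We transport a small disc from near the apex to a fixed cross-section, and then undo the motion of $K$.

Let $G$ be a safe inclusion near the origin. Choose an open ball $B=B(0,R)\supset K$ such that $|v_y|<Rv_\theta$ on $F(0)$. Choose $r>0$ so small that, on
$$Q=\{0\le\theta\le r,\ |y|\le R\theta\},$$
the map $G$ is defined, $\mathcal S$ agrees with $C_K$, and all velocities satisfy $|v_y|<Rv_\theta$ and $v_\theta>c$ for some $c>0$.

Take fields $X_j$ from Lemma 1(b), and perturb them to smooth fields satisfying the same strict inequalities on $Q$. For $0<s\le\theta\le r$ and $z\in\overline B$, the solution of $X_j$ from $(s,sz)$ stays in $Q$ until it reaches height $\theta$. Write its position there as $(\theta,\theta E^j_{s,\theta}(z))$. The maps $E^j_{s,\theta}$ are smooth embeddings of $\overline B$, and $E^j_{s,s}$ is the identity.

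Let $O$ be open with $K\subset O\subset B$. There is $s\in(0,r)$ such that every solution of $G$ from $\{s\}\times s\overline B$ reaches height $r$ in $\{r\}\times rO$. Otherwise, letting $s\downarrow0$ would give a solution from the apex to a point outside $\mathcal S$. Fix this $s$.

For all large $j$,
$$E^j_{s,r}(\overline B)\subset O,\qquad E^j_{s,\theta}(K)\subset O\quad(s\le\theta\le r).\tag{7}$$
Indeed, by Lemma 1(b), repeated failure of the first inclusion contradicts the choice of $s$. Repeated failure of the second gives a solution of $G$ leaving $\mathcal S$. Fix such a $j$.

The isotopy $\theta\mapsto E^j_{s,\theta}$ is generated by a smooth time-dependent vector field. By (7), the track of $K$ is a compact subset of $O$. Multiply the field by a cutoff that is compactly supported in $O$ and equals one on this track. Its flow gives a diffeomorphism $\Psi$ of $\mathbb R^{n-1}$ with $\Psi(O)=O$ and $\Psi=E^j_{s,r}$ on $K$. Then
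$$\Psi^{-1}\big(E^j_{s,r}(\overline B)\big)$$
is a smooth disc in $O$ with $K$ in its interior.

*2)⇒3).* A shear $y\mapsto y-\theta z_0$ translates $K$ and $P(x)$ equally, so we may assume $0\in K$. Choose a smooth convex body $B_0$ with $K$ in its interior, and $c\in(0,1]$, such that
$$P'=B_0+\overline B(0,c)\subset\operatorname{int}P(0).$$
By continuity and convexity, $P'\subset P(x)$ for $x$ near the origin. Let $q$ be the gauge of $B_0$, and fix $a$ with $\max_Kq<a<1$.

Write $K=\bigcap_{j\ge1}B_j$, where the $B_j$ are smooth discs, $B_{j+1}\subset\operatorname{int}B_j$, and $B_1=a'B_0$ for some $a'<a$. By the disc theorem [18], each $B_j\setminus\operatorname{int}B_{j+1}$ is diffeomorphic to $S^{n-2}\times[0,1]$. Joining these products along collars gives a smooth function $\rho:\mathbb R^{n-1}\setminus K\to(0,\infty)$ such that:

- $\rho$ has no critical points and tends to $0$ at $K$;
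- $\rho=q$ on $\{q\ge a\}$, and $\rho<a$ elsewhere.

Choose a smooth function $\lambda(t)\ge1/t$ on $(0,\infty)$, with equality for $t\ge1$, such that $c\lambda(\rho)|\nabla\rho|\ge2$ on $\{\rho\le a\}$. Define
$$\psi(z)=\exp\int_1^{\rho(z)}\lambda(t)\,dt\quad(z\notin K),\qquad\psi=0\text{ on }K.$$
Then $\psi$ is continuous, is at most $1$ on $B_0$, and equals $q$ outside $B_0$. Put
$$N(\theta,y)=\begin{cases}\theta\,\psi(y/\theta),&\theta>0,\\ q(y),&\theta\le0.\end{cases}$$
This function is continuous, and it is smooth where it is positive. We claim that wherever $N(x)>0$, some $\zeta\in P'$ satisfies
$$\nabla N(x)\cdot(1,\zeta)\le-cN(x)/|x|.\tag{8}$$

For $\theta>0$ and $z=y/\theta$, the left side equals $\psi(z)+\nabla\psi(z)\cdot(\zeta-z)$. There are three cases.

- If $\theta>0$ and $\rho(z)\le a$, take $\zeta=z-c\nabla\psi/|\nabla\psi|$. The left side is $\psi-c|\nabla\psi|\le-\psi=-N/\theta$.
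- If $\theta>0$ and $\rho(z)>a$, then $z\cdot\nabla\psi=q\lambda(q)\psi\ge\psi$. With $\zeta=-cy/|y|$, the left side is at most $-c\psi/|z|=-cN/|y|$.
- If $\theta\le0$, the same $\zeta$ gives $-cN/|y|$, by homogeneity of $q$.

This proves (8).

We now flatten $N$ at its zeros, as in [19]. Let $\chi_j$ be smooth, convex, and zero exactly on $(-\infty,1/j]$. Choose $c_j>0$ so small that $\chi=\sum c_j\chi_j$ and $\sum c_j\chi_j\circ N$ converge locally with all derivatives. Convexity gives $t\chi'(t)\ge\chi(t)$.

The function $V=\chi(N)+\chi(-\theta)$ is smooth and nonnegative, with zero set $C_K$. By (8), for every $x\ne0$ some $\zeta\in P'$ satisfies
$$\nabla V(x)\cdot(1,\zeta)\le-cV(x)/|x|.\tag{9}$$
At zeros of $N$, the first summand has zero gradient and any $\zeta$ will do.

Near the origin, $F(x)$ contains a vector $v=v_\theta(1,\zeta)$, and $cv_\theta\ge|x|$. Hence $\nabla V\cdot v\le-V$. This also holds at $x=0$, where both sides vanish. So $h=-V$ satisfies 3). ∎

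### A. Examples

Consider the integrator with drift
$$\dot\theta=1,\qquad\dot y=u,\qquad u\in[-1,1]^{n-1},\tag{10}$$
and let $K\subset(-1,1)^{n-1}$. Every cone $C_K$ is viable, using constant inputs. If $K$ is smoothly cellular, then (9) gives an MCBF on all of $\mathbb R^n$ with $\mu\equiv0$. If it is not, there is no MCBF on any neighborhood of the apex.

**Example 1.** Let $n=3$ and let $K$ consist of two points. From any point off the two rays, a generic admissible backward half-line misses both. So the complement is backward viable, yet there is no MCBF. The two viability conditions of Section III do not suffice here.

**Example 2.** Let $n=3$ and let $K$ be a semicircular arc. It is smoothly cellular, so $C_K$ has an MCBF.

Suppose a continuous feedback $k$ made $C_K$ invariant. Solutions from $\varepsilon(1,z)$, $z\in K$, magnified by $1/\varepsilon$, converge to $t\mapsto(1+t,z+tk(0))$. Thus $K$ would be star-shaped about $k(0)$, which is false. The continuous selection assumed in [1, Thm. 4] is therefore unavailable for every MCBF of this set.

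**Example 3.** Let $n=5$. Some open subset $\Omega$ of $(-1,1)^4$ is homeomorphic but not diffeomorphic to $\mathbb R^4$ [20]. An exhaustion by smooth discs would make it diffeomorphic to $\mathbb R^4$, by the disc theorem. Hence a sufficiently large closed topological ball $K\subset\Omega$ lies in no smooth disc in $\Omega$. The cone over this topological ball has no MCBF, whereas the cone over a round ball has one.

## V. Discussion on Decidability

We use two classical results.

- **Novikov's theorem** [21], [22]. No algorithm decides, given a finite presentation of a group $\Gamma$ with $H_1(\Gamma)=H_2(\Gamma)=0$, whether $\Gamma$ is trivial.
- **Smale's theorem** [23, §9]. A compact contractible smooth manifold of dimension at least six with simply connected boundary is diffeomorphic to a disc.

Homology has integer coefficients. The embedding step in the next lemma is a case of a theorem of Stallings; see [24].

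**Lemma 2.** *From a finite presentation of a group $\Gamma$ with $H_1(\Gamma)=H_2(\Gamma)=0$, one can compute an acyclic finite simplicial complex $K\subset(-1,1)^6$ with rational vertices, $\dim K\le3$ and $\pi_1(K)\cong\Gamma$.*

*Proof.* The presentation complex $Y$ has $H_1(Y)=0$, and $H_2(Y)$ is free abelian. By Hopf's exact sequence $\pi_2(Y)\to H_2(Y)\to H_2(\Gamma)\to0$, a basis of $H_2(Y)$ is represented by spheres. Attaching 3-cells along them gives an acyclic complex with fundamental group $\Gamma$. Replace it by a homotopy equivalent finite simplicial complex $Z$ of dimension at most three.

A generic simplexwise linear map $Z\to\mathbb R^6$ is injective except for finitely many double points in interiors of 3-simplices. Up to homotopy, each double point adds a wedge circle. This circle is represented by the image of a polygonal arc that joins the two preimages and avoids the other double points.

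Cone off these loops successively from generic points. Since $2+3<6$, each cone is an embedded disc meeting the previous polyhedron only in its boundary. The result is homotopy equivalent to $Z$. Triangulate it, rescale it, and perturb the vertices to rational points.

So a suitable $K$ exists. To find one, enumerate all acyclic rational complexes of dimension at most three in the cube. In parallel, enumerate Tietze transformations of their edge-path presentations until the given presentation appears. ∎

**Theorem 4.** *Fix $n\ge7$ and the system (10). No algorithm decides, given a finite simplicial complex $K\subset(-1,1)^{n-1}$ with rational vertices, whether the viable cone $C_K$ has an MCBF. This holds whether the MCBF is sought on $\mathbb R^n$ or only near the apex.*

*Proof.* Given $\Gamma$ as in Novikov's theorem, compute $K$ by Lemma 2 and regard it as a subset of $\mathbb R^{n-1}$. By Section IV-A, it suffices to show that $K$ is smoothly cellular exactly when $\Gamma$ is trivial.

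A polyhedron is a retract of some neighborhood. If $K$ is smoothly cellular, it is therefore a retract of a disc, and $\Gamma$ is trivial.

Conversely, if $\Gamma$ is trivial, then $K$ is acyclic and simply connected, hence contractible. Take an arbitrarily small smooth regular neighborhood $M$ of $K$ [25]. It is contractible, and $M\setminus K$ deformation retracts to $\partial M$. Since $K$ has codimension at least three, general position shows that $M\setminus K$ is simply connected. As $\dim M=n-1\ge6$, Smale's theorem makes $M$ a smooth disc. ∎

By Theorem 3, the local problem remains undecidable if one prescribes $\mu(w)=w$, or allows exactly the extended class $\mathcal K$ functions.

*Remark 2.* The same conclusion holds for compact polyhedra and a linear system. Replace $\dot\theta=1$ by $\dot\theta=1-\theta$, which is linear in $\theta-1$, and take $\mathcal S=C_K\cap\{\theta\le1\}$. Near each point of $\mathcal S$ other than the apex, the smooth input $u=(1-\theta)y/\theta$ is admissible and safe, since it keeps $y/\theta$ constant. By Theorems 1 and 3, $\mathcal S$ has an MCBF exactly when $K$ is smoothly cellular.

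## VI. Conclusion

For compact sets and compact convex inputs, MCBFs certify exactly approximate invariance under continuous feedback. In the planar setting of Theorem 2, this reduces to two conditions on individual trajectories. At the conical points of Theorem 3 it is smooth cellularity, which no algorithm can test when $n\ge7$. We have not determined whether the condition at boundary equilibria can be removed from Theorem 2, or the smallest dimension in which existence is undecidable.
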